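# Linear convergence of the implicit trust-region method at degenerate minimizers with Łojasiewicz exponent 3/4

Claude

*Autonomous unpublished manuscript*

We establish convergence rates for the implicit Riemannian trust-region method without assuming that the Hessian is nonsingular at the solution. The method is run with truncated conjugate gradients, a Newton or near-Newton model, a forcing exponent $\theta\geq1/2$, and a search that locates the edge of the trust region within a factor of two. Suppose that the cost has a compact initial sublevel set and a locally Lipschitz third derivative, and that the limit points are local minimizers with Łojasiewicz exponent $\alpha$. We prove that the function values converge Q-linearly if $\alpha\leq3/4$, and at the rate $O(k^{-8/(12\alpha-9)})$ otherwise. The known theory for cubic regularization guarantees linear convergence only up to $\alpha=2/3$. The cost need not be convex, and the minimizers need not be isolated or form a manifold. With the Newton model, no subproblem solver that achieves a Cauchy-type decrease can raise the threshold $3/4$. For $\alpha=1-1/(4m)$, $m\geq2$, the sublinear rate is attained on a polynomial with suitably chosen bounded preconditioners.

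*Keywords:* optimization on manifolds, trust-region methods, truncated conjugate gradients, singular minimizers, Łojasiewicz inequality

## 1. Introduction

A trust-region method is expected to make steady progress far from a solution and to converge rapidly near one. On Riemannian manifolds, both properties were established by Absil et al. (2007). Baker et al. (2008) then introduced the Implicit Riemannian Trust-Region (IRTR) method, which has no radius. A step is admissible whenever the actual decrease is at least a fixed fraction of the predicted decrease. Their Theorem 3.3 shows that the gradients tend to zero. Their Theorems 3.4 and 3.5 give attraction and superlinear convergence at minimizers with a positive definite Hessian.

Many problems have no such minimizers. When a low-rank matrix is fitted by a factor with too many columns, for example, the cost can grow quadratically in some directions, quartically in others, and not at all along the solution set. The usual measure of such degeneracy is the exponent $\alpha$ in the inequality of Łojasiewicz (1963),
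$$\|\operatorname{grad}f(x)\|\geq\mu\,(f(x)-f(v))^\alpha ,$$
near a minimizer $v$. Nondegenerate minimizers have $\alpha=1/2$, and quartic ones have $\alpha=3/4$.

The case $\alpha=1/2$ is well studied. Rebjock and Boumal (2023) prove superlinear convergence of the classical trust-region method with truncated conjugate gradients (CG) and forcing exponent in $(0,1)$. Zeng et al. (2026) study a MINRES line-search method at non-isolated minima. For larger $\alpha$, the Cauchy decrease used by Baker et al. (2008) and Boumal et al. (2019) yields a function gap $O(k^{-1/(2\alpha-1)})$.

The best general rates that we know for methods based on second-order models are those of cubic regularization; see Nesterov and Polyak (2006) and Zhou et al. (2018). They are at least linear for $\alpha\leq2/3$, and $O(k^{-2/(3\alpha-2)})$ beyond. At a quartic minimizer, the Cauchy and cubic analyses give $O(k^{-2})$ and $O(k^{-8})$, respectively.

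Faster convergence at quartic minimizers has required additional structure or information.

- The theory of Newton's method at singular roots imposes regularity conditions and restricts the starting point to a starlike domain (Griewank, 1985).
- The regularized Newton method of Doikov et al. (2024) exploits a Lipschitz third derivative, but requires convexity.
- Davis et al. (2024) interlace gradient and Polyak steps, and reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ gradients. They assume fourth-order growth and a Hessian of constant rank on the solution set, and the Polyak step uses the optimal value.
- Regularized third-order models (Birgin et al., 2017) decrease the cost by a multiple of $\|\operatorname{grad}f(x_{k+1})\|^{4/3}$. This gives linear convergence at $\alpha=3/4$ and $O(k^{-3/(4\alpha-3)})$ beyond. Each step requires third derivatives, or approximations of them, and the approximate minimization of a nonconvex quartic.

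This paper shows that IRTR converges linearly at $\alpha=3/4$ with only its quadratic model and truncated CG. It needs neither the exponent nor the optimal value. Under the assumptions listed in the abstract, the guarantees on the function gap compare as follows.

| Analysis | At least linear for | Rate for larger $\alpha$ |
|---|---|---|
| Cauchy decrease | $\alpha=1/2$ | $k^{-1/(2\alpha-1)}$ |
| Cubic regularization | $\alpha\leq2/3$ | $k^{-8/(12\alpha-8)}$ |
| IRTR, Theorem 3.1(ii) | $\alpha\leq3/4$ | $k^{-8/(12\alpha-9)}$ |

If the limit points are arbitrary critical points, we show that IRTR still has the rates in the second row. For every real-analytic cost with a compact initial sublevel set, the conclusion $\|\operatorname{grad}f(x_k)\|\to0$ therefore improves to $\|\operatorname{grad}f(x_k)\|=o(1/k)$.

The proof starts from a known principle: the odd derivatives of a nonnegative function are controlled by its even derivatives (Fefferman and Phong, 1978). Nesterov (2021) and Doikov et al. (2024) use a counterpart for convex functions. We use the principle to construct an ellipsoid on which the model is accurate. We then transfer the Łojasiewicz inequality to the norm of this ellipsoid, and show that CG cannot leave the ellipsoid before it has made substantial progress. The algorithm never computes the ellipsoid.

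Section 2 specifies the method. Section 3 contains the global and local results and the examples that show their sharpness. Section 4 gives a test for the exponent $3/4$ and applies it to low-rank factorization.

## 2. Implicit Riemannian Trust-Region Method

Let $M$ be a smooth finite-dimensional manifold with Riemannian metric $\langle\cdot,\cdot\rangle_x$ and norm $\|\cdot\|_x$. Let $R:TM\to M$ be a smooth retraction, so that $R_x(0)=x$ and $\mathrm DR_x(0)$ is the identity. The lifted cost is $\hat f_x=f\circ R_x$. We write $f\in C^{j,1}$ if the derivatives of order $j$ exist and are locally Lipschitz.

At the iterate $x=x_k$, the method uses a symmetric model operator $H_k$ and a symmetric preconditioner $N_k$. Throughout, we assume that there are fixed constants $\beta_H$ and $\nu\geq 1$ with
$$\|H_k-\operatorname{Hess}\hat f_{x}(0)\|_x\leq\beta_H\|\operatorname{grad}f(x)\|_x,\qquad \nu^{-1}I\preceq N_k\preceq\nu I. \tag{2.1}$$
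The first condition is (3.10) of Baker et al. (2008). It holds for the Newton model $H_k=\operatorname{Hess}\hat f_x(0)$.

To absorb the preconditioner, we give $T_xM$ the inner product $\langle s,s'\rangle=\langle N_ks,s'\rangle_x$, with norm $\|\cdot\|$. Put $g=N_k^{-1}\operatorname{grad}f(x)$ and $A=N_k^{-1}H_k$. The predicted decrease and the performance ratio are
$$D(s)=-\langle g,s\rangle-\tfrac12\langle s,As\rangle,\qquad \rho(s)=\frac{\hat f_x(0)-\hat f_x(s)}{D(s)},$$
with the convention $\rho(0)=1$. The implicit trust region is $\{s:\rho(s)\geq\rho'\}$.

**ALGORITHM 2.1 (IRTR with truncated CG).** Choose $\rho',\kappa\in(0,1)$, $\theta\geq1/2$ and $x_0\in M$. At $x=x_k$, stop if $g=0$. Otherwise set $\eta^0=0$, $r_0=g$ and $d_0=-g$, and perform the following steps for $j=0,1,\dots$

1. *Residual test.* If $\|N_kr_j\|_x\leq\|\operatorname{grad}f(x)\|_x\min\{\kappa,\|\operatorname{grad}f(x)\|_x^\theta\}$, return $\eta=\eta^j$.
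2. *CG step.* Let $a_j=\|r_j\|^2/\langle d_j,Ad_j\rangle$ if the denominator is positive, and $a_j=\infty$ otherwise. If $a_j<\infty$ and $\rho(\eta^j+a_jd_j)\geq\rho'$, set
$$\eta^{j+1}=\eta^j+a_jd_j,\qquad r_{j+1}=r_j+a_jAd_j,\qquad d_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}d_j,$$
and pass to the next $j$.
3. *Edge search.* Otherwise return $\eta=\eta^j+\tau d_j$, where $\tau$ is such that, for some $\tau'$,
$$0\leq\tau\leq\tau'\leq\min\{2\tau,a_j\},\qquad \rho(\eta^j+\tau d_j)\geq\rho'\geq\rho(\eta^j+\tau'd_j). \tag{2.2}$$

The next iterate is $x_{k+1}=R_x(\eta)$.

This is Algorithm 2.3/2.4 of Baker et al. (2008), with the search made specific. Their pseudocode accepts any feasible $\tau>0$, however small, and some restriction is needed to obtain a rate. Condition (2.2) includes the exact search $\rho=\rho'$ that they describe. If $f$ is bounded below, it can also be met by finitely many doublings or halvings of $\tau$, taking $\tau=0$ if $\rho(\eta^j)=\rho'$. Indeed, $\rho$ is continuous along the segment, and its upper limit as $\tau\to\infty$ is nonpositive when $a_j=\infty$. All results assume exact arithmetic.

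**REMARK 2.1.** For the attraction result in Section 3.2 we use a *capped variant*. If a segment reaches the sphere $\|s\|=\|g\|^{1/3}$, it is shortened to end there. That endpoint is returned if it satisfies $\rho\geq\rho'$. Otherwise the edge search is applied to the shortened segment. Near a nondegenerate minimizer, all inner iterates have norm $O(\|g\|)$. The cap is then inactive and does not affect superlinear convergence.

## 3. Convergence Analysis for IRTR

We first bound the decrease in one outer iteration and deduce rates for the whole sequence. We then study attraction to degenerate minimizers, and finally show in what sense the results are best possible.

### 3.1 Global Convergence

Fix one outer iteration, with output $\eta$.

**Definition 3.1 (Inner Path).** Let $\tilde\eta=\eta^j+\tau'd_j$ if the iteration ends with an edge search, and $\tilde\eta=\eta$ otherwise. The inner path $\Gamma$ is the polygonal path from $0$ through the inner iterates to $\tilde\eta$.

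At $\tilde\eta$, one of three things happens: the residual test holds, $\rho(\tilde\eta)\leq\rho'$, or the cap is reached.

**LEMMA 3.1.** The function $D$ increases along $\Gamma$, and $D(\eta)\geq D(\tilde\eta)/4$. Moreover, the following hold at any point $s=\eta^j+\tau d_j$ on segment $j$ of $\Gamma$.

(a) $\langle s,As\rangle\leq2D(s)$.

(b) If $\|g+A\xi\|\geq\sigma>0$ for every $\xi\in\operatorname{conv}\{\eta^0,\dots,\eta^j\}$ with $D(\xi)\leq D(s)$, then $\|s\|\leq2D(s)/\sigma$.

*Proof.* All directions preceding $d_j$ have positive curvature, so the identities of Hestenes and Stiefel (1952) apply. The residuals $r_i=g+A\eta^i$ are orthogonal, and the directions are conjugate. The point $\eta^i$ maximizes $D$ on $\operatorname{span}\{d_0,\dots,d_{i-1}\}$, and
$$d_i=-\|r_i\|^2\sum_{l\leq i}\frac{r_l}{\|r_l\|^2}.$$
For finite $\tau\in[0,a_i]$,
$$D(\eta^i+\tau d_i)-D(\eta^i)=\tau\|r_i\|^2-\tfrac12\tau^2\langle d_i,Ad_i\rangle\geq\tfrac12\tau\|r_i\|^2. \tag{3.1}$$
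This increment increases with $\tau$, and halving $\tau$ divides it by at most four. The first two claims follow.

For (a), note that
$$\tfrac12\langle s,As\rangle-D(s)=\langle g+As,s\rangle=-\tau\|r_j\|^2+\tau^2\langle d_j,Ad_j\rangle\leq0 .$$

For (b), let $\xi_i$ be the average of $\eta^0,\dots,\eta^i$ with weights proportional to $\|r_l\|^{-2}$. Then $D(\xi_i)\leq D(\eta^i)\leq D(s)$ for $i\leq j$. By orthogonality,
$$\sigma\leq\|g+A\xi_i\|=\Big(\sum_{l\leq i}\|r_l\|^{-2}\Big)^{-1/2}=\frac{\|r_i\|^2}{\|d_i\|}.$$
The increment (3.1) is thus at least $\sigma\|\tau d_i\|/2$. Summing over the segments proves (b). □

Now fix a reference value $f_*$ and write
$$F(s)=\hat f_x(s)-f_*,\qquad \varphi=F(0),\qquad \varepsilon=\|g\|,\qquad A_0=\nabla^2F(0).$$
Derivatives of $F$ refer to $\langle\cdot,\cdot\rangle$, so $\nabla F(0)=g$. We use the following hypotheses on a ball $\|s\|\leq\delta$, with constants $L\geq1$, $0<\delta\leq1$ and $\omega>0$.

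- **(H1)** The Hessian of $F$ is $L$-Lipschitz. The quantities $\varepsilon$, $\|A\|$ and $\|\nabla^2F(s)\|$ are at most $L$, and $\|A-A_0\|\leq L\varepsilon$. The residual test implies $\|r_j\|\leq L\varepsilon^{3/2}$.
- **(H2)** $\|\nabla F(s)\|\geq\omega$ whenever $F(s)\geq\varphi/2$.
- **(H3)** $F\geq0$, and $\mathrm D^3F$ is $L$-Lipschitz.

The last part of (H1) follows from (2.1) and $\theta\geq1/2$, with $L$ depending on $\nu$. In the next three lemmas, constants depend only on $L$, $\delta$ and $\rho'$. In particular, they do not depend on the dimension.

**LEMMA 3.2.** Under (H1), $F(0)-F(\eta)\geq c\varepsilon^2$ for some $c>0$.

*Proof.* Since $F(0)-F(\eta)\geq\rho'D(\tilde\eta)/4$, it suffices to bound $D(\tilde\eta)$. The residual test fails at $j=0$. Let $-tg$ be the end of the first segment of $\Gamma$. By (3.1), $D(\tilde\eta)\geq D(-tg)\geq t\varepsilon^2/2$, so we need a lower bound on $t$.

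If $t=a_0$, then $t\geq1/L$. If the cap is reached, then $t=\varepsilon^{-2/3}\geq L^{-2/3}$. If $t\varepsilon>\delta$, then $t>\delta/L$. In the remaining case $t>0$ and $\rho(-tg)\leq\rho'$. Taylor's theorem then gives $(1-\rho')t\varepsilon^2/2\leq Lt^2\varepsilon^2$, so $t\geq(1-\rho')/(2L)$. □

We treat two cases together. In the case $q=3$, we assume (H1) and (H2). In the case $q=4$, we also assume (H3). In both, we suppose that
$$0<\varphi\leq\delta^4,\qquad \ell:=\varphi^{1/q},\qquad \gamma:=\ell\omega/\varphi\leq1 . \tag{3.2}$$
Thus $\ell\leq\delta$ and $\ell^4\leq\varphi$. The next lemma shows that nonnegativity enlarges the length scale from $\varphi^{1/3}$ to $\varphi^{1/4}$, provided that balls are replaced by ellipsoids.

**LEMMA 3.3 (ADAPTED NORM).** In either case, there are a constant $K\geq1$ and a Euclidean norm $|\cdot|$ on $T_xM$, with dual norm $|y|_*=\max_{|s|\leq1}\langle y,s\rangle$, such that
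$$\frac{\|s\|^2}{\ell^2}\leq|s|^2\leq K\Big(\frac{\max\{\langle s,A_0s\rangle,0\}}{\varphi}+\frac{\|s\|^2}{\ell^2}\Big)\quad\text{for all }s, \tag{3.3}$$
$$|\nabla F(s)-g-A_0s|_*\leq K\varphi|s|^2\quad\text{if }|s|\leq1, \tag{3.4}$$
$$|\nabla F(s)|_*\geq\varphi\gamma/K\quad\text{if }|s|\leq1/K\text{ and }F(s)\geq\varphi/2 . \tag{3.5}$$

*Proof.* For $q=3$, take $|s|=\|s\|/\ell$ and $K=L$. The claims follow directly from (H1) and (H2).

Let $q=4$, and put $T=\mathrm D^3F(0)$ and $J(s)=\langle g,s\rangle+T[s,s,s]/6$. For $\|s\|\leq\ell$, Taylor's theorem and $F(\pm s)\geq0$ give
$$|J(s)|\leq\varphi+\tfrac12\langle s,A_0s\rangle+\tfrac{L}{24}\varphi. \tag{3.6}$$
Taking $\|s\|=\ell$ shows that $A_0\succeq-(2+L/12)\ell^2I$. With $K_0=3+L$, the formula
$$|s|^2=\frac{\langle s,A_0s\rangle}{\varphi}+K_0\frac{\|s\|^2}{\ell^2}$$
therefore defines a norm that satisfies (3.3). It also satisfies $|\langle s,A_0s\rangle|\leq K_0\varphi|s|^2$.

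For $|s|\leq1$, the right side of (3.6) is at most $C\varphi$. Since $J(s)-2J(s/2)=T[s,s,s]/8$, both $T[s,s,s]$ and $\langle g,s\rangle$ are $O(\varphi)$ on this ellipsoid. By polarization, the trilinear form $T$ has norm $O(\varphi)$ with respect to $|\cdot|$. Furthermore, if $|s|\leq1$ and $|\xi_i|\leq1$, then
$$\big|(\mathrm D^3F(s)-T)[\xi_1,\xi_2,\xi_3]\big|\leq L\ell^4=L\varphi .$$
It follows that the first three derivatives of $G=F/\varphi$, measured in $|\cdot|$, are bounded on $|s|\leq1$ by a constant $C_1\geq1$. This proves (3.4).

To prove (3.5), put $b=1/(2C_1)$, take $|s_0|\leq b/2$, and let $\sigma=|\nabla G(s_0)|_*$. If $\sigma\geq b/8$, then $\sigma\geq b\gamma/8$, as required. Otherwise consider
$$\Psi(s)=G(s)+\frac{K_0}{2\ell^2}\|s-s_0\|^2\qquad\text{on }|s|\leq b .$$
We have $\mathrm D^2\Psi(0)[\xi,\xi]=|\xi|^2$. Hence $\mathrm D^2\Psi(s)[\xi,\xi]\geq|\xi|^2/2$ and $G(s)\geq1/2$ throughout this set. The minimizer $s_1$ of $\Psi$ satisfies
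$$0\geq\Psi(s_1)-\Psi(s_0)\geq-\sigma|s_1-s_0|+\tfrac14|s_1-s_0|^2 .$$
Thus $|s_1-s_0|\leq4\sigma<b/2$, so $s_1$ is an interior point and $\nabla\Psi(s_1)=0$. Applying (H2) at $s_1$ gives
$$\omega\leq\|\nabla F(s_1)\|=\frac{K_0\varphi}{\ell^2}\|s_1-s_0\|\leq\frac{4K_0\varphi\sigma}{\ell}.$$
Therefore $\sigma\geq\gamma/(4K_0)$. All three claims hold once $K$ is large enough. □

The solver works in $\|\cdot\|$, and the eccentricity of $|\cdot|$ may be unbounded as $\varphi\to0$. The two parts of Lemma 3.1 overcome this difficulty, since each controls one of the terms on the right of (3.3).

**LEMMA 3.4 (DECREASE IN ONE ITERATION).** In either case, and with or without the cap, there is $c>0$ such that
$$F(0)-F(\eta)\geq c\,\varphi\gamma^{3/2}.$$

*Proof.* Put $P=t\varphi\gamma^{3/2}$, where $t\in(0,1)$ is a small constant. We impose finitely many upper bounds on $t$ below, and the constants $C$ do not depend on $t$.

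If $\varepsilon^2>P$, Lemma 3.2 gives the result. If $D(\tilde\eta)>P$, Lemma 3.1 gives it. Suppose, for a contradiction, that $\varepsilon^2\leq P$ and $D\leq P$ on all of $\Gamma$. Using $\ell^4\leq\varphi$, $\gamma\leq1$ and $\omega=\varphi\gamma/\ell$, we obtain
$$\varepsilon\ell^2\leq t^{1/2}\varphi\gamma^{3/4},\qquad \varepsilon\ell\gamma^{1/2}\leq t^{1/2}\omega,\qquad \varepsilon^{3/2}\leq t^{3/4}\omega. \tag{3.7}$$
Integrating (3.4) and using (H1) bounds the model error:
$$|F(s)-\varphi+D(s)|\leq K\varphi|s|^3+L\varepsilon\|s\|^2\qquad(|s|\leq1). \tag{3.8}$$

*The model gradient is bounded below.* Let $\mathcal E=\{s:|s|\leq\gamma^{1/2}/(2K)\}$. If $s\in\mathcal E$ and $D(s)\leq P$, then for small $t$,
$$F(s)\geq\varphi\big(1-t-\tfrac18-Lt^{1/2}\big)\geq\varphi/2 .$$
By (3.4) and (3.5), $|g+A_0s|_*\geq3\varphi\gamma/(4K)$. Since $|y|_*\leq\ell\|y\|$ by (3.3), it follows for small $t$ that
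$$\|g+As\|\geq\frac{3\omega}{4K}-L\varepsilon\ell\gamma^{1/2}\geq\frac{\omega}{2K}. \tag{3.9}$$

*The path stays in $\mathcal E$.* Suppose that the part of $\Gamma$ up to a point $s$ lies in $\mathcal E$, and put $u=D(s)/\varphi\leq t\gamma^{3/2}$. Because $\mathcal E$ is convex, (3.9) and Lemma 3.1(b) give
$$\|s\|/\ell\leq4Ku/\gamma. \tag{3.10}$$
Lemma 3.1(a) and (3.7) give
$$\langle s,A_0s\rangle\leq2D(s)+L\varepsilon\|s\|^2\leq\varphi\big(2u+L\|s\|^2/\ell^2\big).$$
Substitution in (3.3) yields
$$|s|^2\leq C(u+u^2/\gamma^2)\leq2Ct\gamma. \tag{3.11}$$
For small $t$, this places $s$ in the interior of $\mathcal E$. The path therefore has no first point on the boundary of $\mathcal E$. Hence $\Gamma\subset\mathcal E$, and (3.9)–(3.11) hold at $s=\tilde\eta$.

*The path cannot end.* By (3.9) and (3.7), $\|g+A\tilde\eta\|>L\varepsilon^{3/2}$ for small $t$. So the residual test does not hold at $\tilde\eta$.

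Next, divide (3.8) by $D(\tilde\eta)=\varphi u>0$ and use (3.7), (3.10) and (3.11). This gives
$$|\rho(\tilde\eta)-1|\leq C\Big(u^{1/2}+\frac{u^2}{\gamma^3}+t^{1/2}\gamma^{3/4}\frac{u}{\gamma^2}\Big)\leq3Ct^{1/2}.$$
So $\rho(\tilde\eta)>\rho'$ for small $t$.

Finally, (H2) at $s=0$ gives $\varepsilon^{1/3}\geq\omega^{1/3}\geq\ell\gamma^{1/3}$, whereas $\|\tilde\eta\|\leq4Kt\ell\gamma^{1/2}$ by (3.10). So the cap is not reached for small $t$. All three ways of ending the path are excluded, which is a contradiction. □

**Definition 3.2 (Łojasiewicz Exponent).** The function $f$ has exponent $\alpha\in[1/2,1)$ at $v$ if there is $\mu>0$ such that $\|\operatorname{grad}f(y)\|_y\geq\mu(f(y)-f(v))^\alpha$ for all $y$ near $v$ with $f(y)>f(v)$.

The exponent need not be the smallest possible one. We can now state the main result.

**THEOREM 3.1 (GLOBAL CONVERGENCE WITH RATES).** Let $f\in C^{2,1}$, and suppose that $\{x:f(x)\leq f(x_0)\}$ is compact. Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1 under (2.1), with or without the cap. Put $\varphi_k=f(x_k)-\lim_if(x_i)$. Then
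$$\|\operatorname{grad}f(x_k)\|_{x_k}=O(\varphi_k^{1/2}).$$
Suppose further that $f$ has exponent $\alpha$ at every limit point of $\{x_k\}$.

(i) If $\alpha\leq2/3$, then $\varphi_k\to0$ Q-linearly. If $\alpha>2/3$, then $\varphi_k=O(k^{-2/(3\alpha-2)})$.

(ii) Suppose in addition that $f\in C^{3,1}$ and that every limit point is a local minimizer. If $\alpha\leq3/4$, then $\varphi_k\to0$ Q-linearly. If $\alpha>3/4$, then $\varphi_k=O(k^{-8/(12\alpha-9)})$.

*Proof.* The iterates remain in the compact sublevel set. By (2.1), hypothesis (H1) holds at all of them with the same constants. Lemma 3.2 gives
$$\varphi_k\geq\varphi_k-\varphi_{k+1}\geq c\|\operatorname{grad}f(x_k)\|_{x_k}^2>0,$$
which proves the first claim.

Let $f_*=\lim_if(x_i)$, and let $\Omega$ be the set of limit points. It is compact, $f=f_*$ on $\Omega$, and $\operatorname{dist}(x_k,\Omega)\to0$. A finite covering gives a neighborhood $U$ of $\Omega$ on which the Łojasiewicz inequality holds with a single $\mu$. In case (ii), we may also assume that $f\geq f_*$ on $U$.

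Choose $\delta$ so small that, for all large $k$ and $\|s\|\leq\delta$, the point $R_{x_k}(s)$ lies in $U$ and $\mathrm DR_{x_k}(s)$ has a uniformly bounded inverse. Take $q=3$ in case (i) and $q=4$ in case (ii). By the chain rule, (H2) holds for large $k$ with
$$\omega=c_1\varphi_k^{\max\{\alpha,\,1-1/q\}}$$
and a fixed $c_1\in(0,1]$. In case (ii), (H3) holds after increasing $L$. Condition (3.2) also holds for large $k$. Lemma 3.4 now gives
$$\varphi_k-\varphi_{k+1}\geq c\,\varphi_k^{1+\beta},\qquad \beta=\tfrac32\max\{\alpha-1+1/q,\,0\}. \tag{3.12}$$

If $\beta=0$, this is Q-linear convergence. If $\beta>0$, convexity of $t\mapsto t^{-\beta}$ gives
$$\varphi_{k+1}^{-\beta}-\varphi_k^{-\beta}\geq\beta\varphi_k^{-\beta-1}(\varphi_k-\varphi_{k+1})\geq\beta c .$$
Hence $\varphi_k=O(k^{-1/\beta})$, which is the stated rate in each case. □

**COROLLARY 3.1.** Let $M$ and $f$ be real analytic, with a compact initial sublevel set. Every infinite sequence generated by Algorithm 2.1 under (2.1) satisfies $\|\operatorname{grad}f(x_k)\|_{x_k}=o(k^{-1})$. If all its limit points are local minimizers, the rate is $o(k^{-4/3})$.

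*Proof.* An analytic function has some exponent less than one at every point (Łojasiewicz, 1963). By compactness, a single $\alpha\in(3/4,1)$ serves for all limit points. Apply Theorem 3.1, and note that $2/(3\alpha-2)>2$ and $8/(12\alpha-9)>8/3$. □

### 3.2 Local Convergence

Theorem 3.1 concerns function values and gradients. Near a degenerate minimizer, the implicit trust region may contain long steps, for instance along the solution set. The cap excludes these steps and gives an attraction theorem for the iterates themselves.

**THEOREM 3.2 (LOCAL CONVERGENCE TO DEGENERATE MINIMA).** Let $f\in C^{3,1}$ have exponent $3/4$ at a local minimizer $v$. Consider the capped variant of Algorithm 2.1 under (2.1). There are $\lambda\in(0,1)$, $C>0$ and a neighborhood $V$ of $v$ with the following property. For every $x_0\in V$, the iterates stop at or converge to a local minimizer $x_\infty$ with $f(x_\infty)=f(v)$, and
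$$f(x_{k+1})-f(v)\leq\lambda\,(f(x_k)-f(v)),\qquad \operatorname{dist}(x_k,x_\infty)\leq C\lambda^{k/6}.$$

*Proof.* Take $f_*=f(v)$, and write $\varphi_k=f(x_k)-f(v)$. As in the preceding proof, there is a closed ball $B$ around $v$ such that (H1)–(H3) and (3.2) hold at every noncritical $x\in B$. The constants are uniform, $q=4$, and $\omega=c_1\varphi^{3/4}$. Shrink $B$ so that $\varepsilon^{1/3}\leq\delta$ on it. By the Łojasiewicz inequality, every critical point in $B$ has value $f(v)$ and is a local minimizer.

If $x_k\in B$ is not critical, the cap and (H3) ensure that $\varphi_{k+1}\geq0$. Lemma 3.4 gives $\varphi_{k+1}\leq\lambda\varphi_k$ for a fixed $\lambda<1$. Lemma 3.2 gives $\varepsilon^2\leq C\varphi_k$, and therefore
$$\operatorname{dist}(x_k,x_{k+1})\leq C'\varepsilon^{1/3}\leq C''\varphi_k^{1/6}.$$
The total distance traveled up to the first iterate outside $B$ is thus at most $C''\varphi_0^{1/6}/(1-\lambda^{1/6})$. If $x_0$ is close enough to $v$, no such iterate exists. The same geometric series proves convergence and the distance estimate. The limit lies in $B$ and has value $f(v)$, so it is a local minimizer. □

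### 3.3 Sharpness

All examples in this subsection are Euclidean, with $R_x(s)=x+s$ and the Newton model.

Linear convergence at $\alpha=3/4$ cannot be improved to superlinear convergence. For $f(x)=x^4$, the Newton step has $\rho>1$, and Algorithm 2.1 gives $x_{k+1}=2x_k/3$.

The next result shows that the threshold $3/4$ is imposed by the quadratic model, whichever solver is used. The example is a flatter version of the curved quartic valley considered by Davis et al. (2024). On a compact sublevel set, its decrease hypothesis follows from the local Cauchy condition in Theorem 3.3 of Baker et al. (2008).

**THEOREM 3.3 (THE THRESHOLD).** Let $\alpha\in(3/4,1)$ and $p=1/(1-\alpha)>4$. The coercive $C^{3,1}$ function
$$f(x,y)=(y-x^2)^2+|x|^p$$
has exponent $\alpha$ at its unique minimizer $0$. For every $c_0>0$, there is an open set of starting points, with $0$ in its closure, on which the following holds. Every sequence whose steps satisfy $\rho(\eta)\geq\rho'$ and $D(\eta)\geq c_0\|\nabla f\|^2$ has
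$$f(x_k,y_k)\geq c\,(k+1)^{-3/(4\alpha-3)}$$
for some $c>0$.

*Proof.* Put $w=y-x^2$. In the coordinates $(x,w)$ we have $f=w^2+|x|^p$, which gives the exponent.

Consider a step $(t,t')$ from a point with value $\varphi$, and mark new quantities by $+$. With $a=w+t'-2xt$, we have $w_+=a-t^2$. The quadratic model of $w^2$ equals $a^2-2wt^2$. Since $D>0$, $|x|^p$ is convex, and $|x|^{p-1}\leq\varphi^\alpha$,
$$a^2\leq w^2+2|w|t^2+p\varphi^\alpha|t| .$$
Combining this with $t^4\leq2a^2+2w_+^2$ and Young's inequality gives
$$t^4\leq C\big(w^2+w_+^2+\varphi^{4\alpha/3}\big). \tag{3.13}$$

Because $\partial_yf=2w$, the hypotheses imply $\varphi-\varphi_+\geq c_1w^2$ for some $c_1\in(0,1]$. On the other hand, convexity of $|x|^p$, Young's inequality and (3.13) give
$$\begin{aligned}\varphi-\varphi_+&\leq w^2-w_+^2+p\varphi^\alpha|t|\\&\leq w^2-w_+^2+\tfrac{c_1}{4}(w^2+w_+^2)+C_2\varphi^{4\alpha/3}.\end{aligned} \tag{3.14}$$
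Together, these bounds yield
$$w_+^2\leq\lambda w^2+2C_2\varphi^{4\alpha/3},\qquad \lambda=\frac{1-3c_1/4}{1-c_1/4}<1.$$

Choose $C_3$ with $\lambda C_3+2C_2<C_3$. If $w^2<C_3\varphi^{4\alpha/3}$, then (3.14) gives
$$\varphi-\varphi_+\leq(2C_3+C_2)\varphi^{4\alpha/3}. \tag{3.15}$$
Since $4\alpha/3>1$, the ratio $\varphi_+/\varphi$ tends to one as $\varphi\to0$. For small $\bar\varphi$, the open set
$$\{w^2<C_3\varphi^{4\alpha/3},\ 0<\varphi<\bar\varphi\}$$
is therefore invariant. It contains the nonzero points of the parabola $w=0$ near the origin. On this set, (3.15) shows that $\varphi^{1-4\alpha/3}$ increases by a bounded amount at each step. The lower bound follows. □

The sublinear exponents in Theorem 3.1 are also attained within the class of methods that it covers.

**THEOREM 3.4 (THE SUBLINEAR RATES).** On $\mathbb R\times\mathbb C\cong\mathbb R^3$, let
$$f(x,z)=x^p+\tfrac13x^m\operatorname{Re}z^3+|z|^4,\qquad \alpha=1-1/p,$$
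where either (i) $m=0$ and $p\geq4$ is even, or (ii) $m\geq2$ is an integer and $p=4m$. This polynomial is coercive and has exponent $\alpha$ at $0$. In case (ii), $0$ is its unique minimizer.

For every $\rho'\in(0,1)$, there is a run of Algorithm 2.1, with preconditioners satisfying (2.1), that converges to $0$. Its function values are bounded below by a positive multiple of $k^{-2/(3\alpha-2)}$ in case (i), and of $k^{-8/(12\alpha-9)}$ in case (ii).

*Proof.* In case (i), coercivity is clear. Near $0$ we have $\|\nabla f\|\geq c(|x|^{p-1}+|z|^2)$ and $|f|\leq C(|x|^p+|z|^3)$, which gives the exponent. In case (ii), Young's inequality gives $f\geq\frac34(x^p+|z|^4)$. The identity $f=\frac1px\,\partial_xf+\frac14z\cdot\nabla_zf$ then gives $f\leq Cf^{1/p}\|\nabla f\|$ near $0$.

Put $e=(p-1-m)/2$, so that $e>\max\{1,m\}$. Let $a=1/(1-\rho')$ and $b=\sqrt3\,a/p$. For small $x_0>0$, define
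$$h_k=x_k^e,\qquad x_{k+1}=x_k-bh_k,\qquad z_k=h_k\exp(2\pi\mathrm ik/3)\,\zeta_0,\qquad \zeta_0=\exp(-\pi\mathrm i/6).$$
We show that $(x_k,z_k)$ is a run of the algorithm.

As $x_0\to0$, the rescaled functions
$$(u,\zeta)\mapsto\frac{f\big(x_k+h_ku,\ h_k\exp(2\pi\mathrm ik/3)\zeta\big)-x_k^p}{x_k^{p-1}h_k}$$
converge to $pu+\frac13\operatorname{Re}\zeta^3$ in $C^2$ on compact sets, uniformly in $k$. Here we use $x_k^mh_k^2=x_k^{p-1}$, $h_k/x_k\to0$ and $h_k/x_k^m\to0$. In these coordinates, the current point is $(0,\zeta_0)$. The step $s_k$ to the next point tends to $s=(-b,\sqrt3\exp(2\pi\mathrm i/3))$.

For the limiting function, the predicted decrease along $ts$ is
$$\sqrt3\big((a-\tfrac12)t+\tfrac32t^2\big),$$
and the actual decrease is smaller by $\sqrt3\,t^3$. Thus $s$ is a descent direction of negative curvature. Since $a>1$,
$$\rho(s)=1-\frac1{a+1}>\rho'>1-\frac8{2a+5}=\rho(2s).$$
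For small $x_0$, these strict inequalities hold for every $s_k$. Moreover, the Euclidean unit vectors $\hat s$ along $s_k$ and $n$ along $-\nabla f(x_k,z_k)$ have $n^T\hat s$ bounded below by a positive constant. Set
$$N_k=I-\hat s\hat s^T+\frac{nn^T}{n^T\hat s}.$$
These matrices are uniformly positive definite and bounded, and $N_k\hat s=n$. The first CG direction is therefore a positive multiple of $s_k$. It has negative curvature, and the step $s_k$ satisfies (2.2) with $\tau'=2\tau$.

Finally, the recurrence gives $x_k\asymp k^{-1/(e-1)}$. Since $\operatorname{Re}z_k^3=0$, we have $f(x_k,z_k)\geq x_k^p$. The exponent $p/(e-1)$ equals $2/(3\alpha-2)$ in case (i) and $8/(12\alpha-9)$ in case (ii). □

Case (i) with $p=4$ shows that the assumption of local minimality cannot be removed from Theorem 3.1(ii).

## 4. Applications

We first give a way to verify the exponent $3/4$ from the growth of the cost. We then apply it to a class of problems in which degeneracy arises from the parameterization.

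### 4.1 Checklist

To obtain linear convergence from Theorem 3.1(ii), one needs:

1. a $C^{3,1}$ cost with a compact initial sublevel set;
2. models and preconditioners satisfying (2.1);
3. a forcing exponent $\theta\geq1/2$ and an edge search satisfying (2.2);
4. limit points that are local minimizers with exponent $3/4$.

A function gap $\epsilon$ is then reached in $O(\log(1/\epsilon))$ outer iterations. Each uses one gradient, at most $\dim M$ products with $H_k$, and the function evaluations needed to test and search $\rho$.

The exponent $3/4$ holds under the growth and rank assumptions of Davis et al. (2024). The following argument is close to their analysis of the cost along a ravine, and we include it for completeness.

**LEMMA 4.1.** Let $f$ be $C^\infty$, let $v$ be a local minimizer, and put $S=\{y:f(y)=f(v)\}$. Suppose that, near $v$, the Hessian has constant rank on $S$ and $f(y)-f(v)\geq\mu\operatorname{dist}(y,S)^4$ for some $\mu>0$. Then $f$ has exponent $3/4$ at $v$.

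*Proof.* The splitting lemma (Gromoll and Meyer, 1969) gives smooth coordinates $(u,w)$ centered at $v$ in which
$$f=f(v)+\|w\|^2+h(u),\qquad \nabla^2h(0)=0 .$$
Here $h\geq0$, and $S=\{h=0\}\times\{0\}$ locally. By the rank assumption, $\nabla^2h$ vanishes on $\{h=0\}$. Nonnegativity then forces $\mathrm D^3h$ to vanish there too.

Let $\bar u$ be a zero of $h$ nearest to $u$, and put $e=u-\bar u$. The growth assumption gives $h(u)\geq c\|e\|^4$. For small $u$, expansion at $\bar u$ gives
$$\nabla h(u)\cdot e=4h(u)+O(\|e\|^5)\geq3h(u).$$
Thus $\|\nabla h(u)\|\geq c'h(u)^{3/4}$. Since also $\|w\|\geq(\|w\|^2)^{3/4}$ for $\|w\|\leq1$, the claim follows. □

The rank assumption is not necessary for our theorems. For example, $f(x,y)=x^2y^2$ satisfies $\|\nabla f\|\geq2\sqrt2\,f^{3/4}$, so Theorem 3.2 applies at the origin. There the solution set is not a manifold, and the rank of the Hessian changes.

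### 4.2 Application: Overparameterized Low-Rank Factorization

Let $M$ be a closed embedded submanifold of $\mathbb R^{n\times p}$, $p\leq n$, that is invariant under $X\mapsto XQ$ for orthogonal $Q$. Examples are the whole space and the set of matrices with unit rows. Consider $f(X)=\psi(XX^T)$ with $\psi\in C^\infty$. Suppose that, for some $Y\in M$, $Z_*=YY^T$ and $\mu>0$,
$$\psi(XX^T)-\psi(Z_*)\geq\mu\|XX^T-Z_*\|_F^2\qquad\text{for all }X\in M. \tag{4.1}$$
Noiseless matrix sensing with a restricted isometry property of order $p+\operatorname{rank}Z_*$ satisfies this condition.

If $\operatorname{rank}Z_*<p$, the exponent $1/2$ can fail. For instance, take $M=\mathbb R^{n\times p}$ and $\psi(Z)=\|Z-Z_*\|_F^2$. Replacing a zero column of a solution by a vector of length $t$ orthogonal to the range of $Z_*$ gives cost $t^4$ and gradient norm $4t^3$. Preconditioners designed for the factorized structure are a known remedy (Zhang et al., 2023). IRTR attains a linear rate without them.

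**COROLLARY 4.1.** Under (4.1), there is $\delta_0>0$ with the following property, whatever the rank of $Z_*$. Suppose that an infinite run of Algorithm 2.1 under (2.1) has an iterate with $f(X_k)<\psi(Z_*)+\delta_0$. Then $f(X_k)\to\psi(Z_*)$ Q-linearly and $X_kX_k^T\to Z_*$ R-linearly.

*Proof.* By (4.1), the sublevel sets are compact, and the set of global minimizers is the orbit $S=\{YQ:Q^TQ=I\}$. The group action preserves $f$, so the Hessian has constant rank on $S$.

Put $Z=XX^T$, and let $\|\cdot\|_1$ denote the trace norm. Since $\|X^TY\|_1=\|Z^{1/2}Z_*^{1/2}\|_1\geq\operatorname{trace}(Z^{1/2}Z_*^{1/2})$,
$$\min_Q\|X-YQ\|_F^2=\operatorname{trace}(Z+Z_*)-2\|X^TY\|_1\leq\|Z^{1/2}-Z_*^{1/2}\|_F^2\leq\|Z-Z_*\|_1 .$$
The last step is the inequality of Powers and Størmer (1970). Together with (4.1), this gives fourth-order growth. By Lemma 4.1, $f$ has exponent $3/4$ at every point of $S$.

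In particular, some neighborhood of $S$ contains no other critical points. Choose $\delta_0$ so that this neighborhood contains $\{f\leq\psi(Z_*)+\delta_0\}$. The limit points of the run are critical by Theorem 3.1, so they lie in $S$. The conclusion follows from Theorem 3.1(ii) and (4.1). □

## 5. Concluding remarks

Near a local minimizer of a $C^{3,1}$ cost, the quadratic model is accurate on a larger region than the Lipschitz constant of the Hessian suggests. Truncated CG with an implicit trust region takes advantage of this region without identifying it. Under the assumptions of Theorem 3.1(ii), the result is linear convergence up to the Łojasiewicz exponent $3/4$, and this threshold is sharp.

Several questions remain. The runs in Theorem 3.4 use varying preconditioners. Without preconditioning, our results place the worst-case decay exponent at minimizers between $8/(12\alpha-9)$ and $9/(12\alpha-9)$. We have proved convergence of the iterates to a single point only for the capped variant, and we have not treated $\theta<1/2$. Finally, the subproblems become ill conditioned near a degenerate minimizer, so the behavior of the inner iteration in finite precision needs a separate study.

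## REFERENCES

Absil, P.-A., Baker, C. G., and Gallivan, K. A. (2007). Trust-region methods on Riemannian manifolds. *Found. Comput. Math.*, **7**, 303–330.

Baker, C. G., Absil, P.-A., and Gallivan, K. A. (2008). An implicit trust-region method on Riemannian manifolds. *IMA J. Numer. Anal.*, **28**, 665–689.

Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A., and Toint, P. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, **163**, 359–368.

Boumal, N., Absil, P.-A., and Cartis, C. (2019). Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, **39**, 1–33.

Davis, D., Drusvyatskiy, D., and Jiang, L. (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

Doikov, N., Mishchenko, K., and Nesterov, Y. (2024). Super-universal regularized Newton method. *SIAM J. Optim.*, **34**, 27–56.

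Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, **75**, 4673–4674.

Griewank, A. (1985). On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Rev.*, **27**, 537–563.

Gromoll, D. and Meyer, W. (1969). On differentiable functions with isolated critical points. *Topology*, **8**, 361–369.

Hestenes, M. R. and Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, **49**, 409–436.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris.

Nesterov, Y. (2021). Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, **186**, 157–183.

Nesterov, Y. and Polyak, B. T. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.*, **108**, 177–205.

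Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, **16**, 1–33.

Rebjock, Q. and Boumal, N. (2023). Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404.

Zeng, H., Liu, Y., Ouyang, W., and Milzarek, A. (2026). A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575.

Zhang, G., Fattahi, S., and Zhang, R. Y. (2023). Preconditioned gradient descent for overparameterized nonconvex Burer–Monteiro factorization with global optimality certification. *J. Mach. Learn. Res.*, **24**.

Zhou, Y., Wang, Z., and Liang, Y. (2018). Convergence of cubic regularization for nonconvex optimization under KŁ property. *Advances in Neural Information Processing Systems*, **31**.
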